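# Complete Synthetic Records from Private Vertical Data with Client-wise Missingness: The Optimal Yield in the Gaussian Copula Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A synthetic dataset supports every downstream analysis if its joint law is close in total variation to that of a real sample. We determine how many such complete records vertical federated learning can deliver when feature blocks are missing and the whole transcript must satisfy pure differential privacy. The data follow a Gaussian copula with a well-conditioned correlation matrix. The marginal densities on $[0,1]$ are unknown, bounded away from zero, and Hölder of order $\beta>1$. Client $k$ holds $p_k$ variables and has budget $\epsilon_k\le1$. The missingness pattern is public, and $N_{kl}$ of the $N$ subjects are observed by both clients $k$ and $l$. Under missingness completely at random, the optimal number of records is of order
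$$\min_{k\ne l}N_{kl}\max\{\epsilon_k^2/p_k,\ \epsilon_l^2/p_l\},$$
provided every $N_{kl}$ exceeds a fixed power of the dimension divided by the smallest budget. The constants do not depend on the dimension, the number of clients, the budgets or the pattern. Only pairwise overlaps are needed. Two rounds attain this order, and further interaction cannot improve it. If missingness depends only on a fully observed response, through an unknown mechanism with pairwise observation probabilities bounded below, the yield remains of order $N$ for fixed dimension and budgets. In contrast, drawing independent records from a fitted distribution yields at most order $N^{4\beta/(4\beta+1)}$, even without privacy.

## 1. INTRODUCTION

In vertical federated learning (VFL), several institutions hold different variables on the same subjects and cannot pool them. Differential privacy (Dwork et al., 2006) limits what their messages disclose. It can be applied to each analysis separately, at a cost that grows with the number of analyses. It can also be applied once, to produce a synthetic dataset that anyone may analyze afterwards.

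The second approach is complicated by client-wise missingness, where an institution has no information at all on some subjects. In the application studied by Tang, Feng, Li and Wang (2025), only 184 of 71,827 enterprises are observed by all five institutions. Those authors fit a Gaussian copula to privatized ranks and margins, and generate complete records from it. Their aim is a single release that serves any number of analyses, none specified in advance.

Their utility results bound the Kullback–Leibler divergence between fitted densities. That criterion does not ensure that a whole synthetic dataset behaves like a real one, because all records drawn from a fitted model share its estimation error. Even in regular parametric models, a full-size sample of this kind doubles the asymptotic variance of efficient estimators (Awan and Cai, 2020).

We therefore ask for the largest $m$ such that a private vertical protocol can output $m$ complete records whose *joint* law is close to that of $m$ independent real records. We call this number the *yield*. On such a release, tests, confidence intervals and variable selection procedures keep their usual properties without adjustment.

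Earlier work falls into two groups. The first concerns private sampling with a trusted curator and complete data (Raskhodnikova et al., 2021; Ghazi et al., 2023; Cheu and Nayak, 2024; Zare Moayedi et al., 2026a). Cheu and Nayak ask what can be gained by letting the output records be dependent. Asoodeh (2026) studies the role of dependence in a local model.

The second concerns estimation from vertically partitioned data. McGregor et al. (2010) proved two-party lower bounds for Hamming distance, and Amorino and Gloter (2023) treated componentwise local privacy. Chakraborty et al. (2025) obtained rates for one correlation and showed that interaction helps when budgets differ. Zare Moayedi et al. (2026b) found the covariance estimation rate, up to logarithms, for two parties that do not interact. Auddy et al. (2026) gave regression lower bounds for a class of two-message protocols. These results concern the accuracy of estimates, and do not give the joint law of a synthetic sample.

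We determine the order of the yield for well-conditioned Gaussian copulas with smooth positive margins, when blocks are missing completely at random (MCAR) and pairwise overlaps are sufficiently large (Corollary 1). The answer is set by the least informative pair of clients. There is no further charge for the number of correlations or for the nonparametric margins. For fixed dimension and budgets, we also obtain a linear yield under response-dependent missingness at random (MAR) with pairwise positivity (Theorem 5). No method that samples independently from a fitted law has a linear yield (Theorem 7).

Two ideas drive the proofs. The first is a sampling step that turns the shared estimation error into independent accept–reject decisions. The second is that the log-likelihood of every private transcript is subharmonic in the cross-client correlations, up to an explicit quadratic term.

## 2. METHODOLOGY

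### 2.1 Problem Setup and Notation

There are $p$ variables, including any response. They are partitioned into blocks $V_1,\dots,V_K$ of sizes $p_1,\dots,p_K$, with $K\ge2$. The records $X_1,\dots,X_N$ are independent, with
$$Z_i\sim\mathcal N_p(0,\Omega),\qquad X_{ij}=F_j^{-1}(\Phi(Z_{ij})).$$

Fix $\beta>1$, $L\ge2$ and $\kappa\in(0,1)$. The class $\mathcal C$ consists of all $\eta=(\Omega,f_1,\dots,f_p)$ such that:

- $\Omega$ is a correlation matrix with eigenvalues in $[\kappa,1/\kappa]$;
- each $f_j=F_j'$ is a density on $[0,1]$ with $1/L\le f_j\le L$ and $\beta$-Hölder norm at most $L$.

This class is convex. Write $P_\eta$ for the law of one record and $d_\eta$ for its density.

Let $O_{ik}=1$ if client $k$ observes its block for subject $i$, and $O_{ik}=0$ otherwise. The matrix $O$ is public. Under MCAR we condition on it, so it may be any fixed binary matrix. Given budgets $\epsilon_k\in(0,1]$, put $N_{kl}=\sum_iO_{ik}O_{il}$ and
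$$n=\min_{k\ne l}N_{kl},\qquad \epsilon_*=\min_k\epsilon_k,\qquad \nu=\min_{k\ne l}N_{kl}\max\Big\{\frac{\epsilon_k^2}{p_k},\frac{\epsilon_l^2}{p_l}\Big\}.\tag{2.1}$$
Then $n\epsilon_*^2/p\le\nu\le n$.

A *protocol* is a finite sequence of public messages. The earlier messages determine the next sender. The sender uses its own observed data, its own randomness, $O$ and the earlier messages. Each message has a jointly measurable conditional density with respect to a reference measure that does not depend on the data. The output is computed from the transcript and independent randomness.

**Definition 1.** A protocol is *private* if, for every $O$, changing one subject's observed block at client $k$ changes the probability of any event of the transcript by a factor of at most $e^{\epsilon_k}$.

This is the pure Vertical Distributed Attribute Differential Privacy of Tang et al. (2025), imposed on everything that is sent.

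**Definition 2.** The *error* of a procedure that outputs $m$ complete records is
$$\sup_{\eta\in\mathcal C}\mathrm{TV}\big(\text{law of the output},\,P_\eta^{\otimes m}\big).$$
The *yield* $m^*$ is the largest $m$ for which some private protocol has error at most $1/4$.

Unless stated otherwise, constants $c,C,c_1,C_1,\dots$ depend only on $(\beta,L,\kappa)$. For remainder terms only, and for $n\ge3$, we write $x\lesssim y$ to mean $x\le C(p\epsilon_*^{-1}\log n)^Cy$. Set
$$J=\lceil n^{1/(\beta+1)}\rceil,\qquad \Delta=\sqrt{J/n},\qquad \delta_n=n^{-(\beta-1)/(2\beta+2)}.$$
Both $J/\sqrt n$ and $\sqrt n\,J^{-\beta}$ are at most $2\delta_n$.

### 2.2 Preliminary

**Coordinates.** Divide $[0,1]$ into $J$ equal intervals. Let $\psi$ be the vector of orthonormal Legendre polynomials of degree less than $\lceil\beta\rceil$ on these intervals. At any point, at most $\lceil\beta\rceil$ entries are nonzero, and each is bounded by $C\sqrt J$. Projection onto their span approximates each admissible $f_j$ uniformly within $CJ^{-\beta}$.

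Let $q_{jj'}=(2/\pi)\arcsin\Omega_{jj'}$ be the quadrant correlation of Blomqvist (1950). Define
$$\theta(\eta)=\Big((q_{jj'})_{j<j'},\ \big(\textstyle\int\psi f_j\big)_{j\le p}\Big)\in\mathbb R^D,\qquad D\lesssim J.$$
The distance $\varrho$ between two parameters is the maximum of the absolute differences of their quadrant correlations and the uniform distances of their margins.

**Scores.** With $z_j=\Phi^{-1}(F_j(x_j))$,
$$\log d_\eta(x)=-\tfrac12\log\det\Omega-\tfrac12z^\top(\Omega^{-1}-I)z+\sum_j\log f_j(x_j).\tag{2.2}$$
Perturb $\Omega$ in a symmetric direction $A$ with zero diagonal, and each $f_j$ in a direction $g_j$ with integral zero. The derivative of (2.2) is
$$\tfrac12\{z^\top\Omega^{-1}A\Omega^{-1}z-\operatorname{tr}(\Omega^{-1}A)\}+\sum_j\frac{g_j(x_j)}{f_j(x_j)}-u^\top(\Omega^{-1}-I)z,\qquad u_j=\frac{\int_0^{x_j}g_j}{\phi(z_j)}.\tag{2.3}$$
For $v=((v_{jj'}),(v_j))\in\mathbb R^D$, take $A_{jj'}=\frac\pi2(1-\Omega_{jj'}^2)^{1/2}v_{jj'}$ and $g_j=v_j^\top\psi-\int v_j^\top\psi$. Then (2.3) is linear in $v$, and we write it as $s_\eta(x)^\top v$.

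**Algorithm 1 (Decorrelated acceptance).** The inputs are a pilot $\hat\eta\in\mathcal C$, an estimate $\hat\theta$ of $\theta(\eta)$, an approximation $\hat\Sigma$ to its covariance, a variance $\sigma^2$ and a size $m$.

1. Set $\tilde\theta=\hat\theta+\mathcal N(0,\sigma^2I-\hat\Sigma)$.
2. Draw proposals $x_1,\dots,x_{4m}$ independently from $P_{\hat\eta}$. Let $U$ be the matrix with rows $s_{\hat\eta}(x_t)^\top$.
3. Set $T=U\{\tilde\theta-\theta(\hat\eta)\}+\mathcal N(0,\frac2\pi I-\sigma^2UU^\top)$.
4. Output the first $m$ proposals with $T_t>0$.

Here and below, if a step cannot be carried out and no other rule is given, the output is a fixed dataset.

Step 1 makes the estimation error nearly isotropic Gaussian. Step 3 then makes the acceptance decisions independent, although they all use the same estimate. This is possible when $m\sigma^2$ is below a constant. The condition involves the operator norm of the Fisher information rather than its trace, so the number of parameters does not enter it.

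Several ingredients are classical. Localization by a pilot is used in Le Cam theory (Nussbaum, 1996). Adding Gaussian noise to whiten a covariance appears in average-case reductions (Brennan and Bresler, 2020). Selection by the sign of a Gaussian underlies the skew-normal law (Azzalini, 1985).

### 2.3 The Decorrelated Vertical Copula Synthesis Method under MCAR

Order the clients so that $p_k/\epsilon_k^2$ is nondecreasing. Split the subjects into groups $I_1,I_2,I_3$, each containing at least $N_{kl}/4$ of those observed by both $k$ and $l$, for all $k\le l$. By Hoeffding's inequality, such a split exists when $n\ge C\log K$.

A client *publishes* a vector of averages by adding independent Laplace noise calibrated to its $\ell_1$-sensitivity and the budget $\epsilon_k/3$. Each average is taken over the subjects in the group for whom the required blocks are observed.

**Algorithm 2 (DVCS).**

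*Round 1.* Each client $k$ does the following.

1. For each group, publish the averages of $\psi(X_{ij})$, $j\in V_k$.
2. From the coefficients published for $I_1$, estimate $f_j$ and take a uniformly nearest admissible density. Let $t_j$ be its median. Put $S_{ij}=\operatorname{sign}(X_{ij}-t_j)\in\{\pm1\}$ and $S_i^k=(S_{ij})_{j\in V_k}$.
3. For each observed $i\in I_2\cup I_3$, pick $j\in V_k$ uniformly. Flip $S_{ij}$ with probability $1/(1+e^{\epsilon_k/3})$ to obtain $\tilde S_{ij}$. Send $W_i^k=p_k\coth(\epsilon_k/6)\,\tilde S_{ij}e_j$.

*Round 2.* For each of $I_2$ and $I_3$, client $l$ publishes one vector. It contains the averages of $W_i^k(S_i^l)^\top$ for $k<l$, and of $S_{ij}S_{ij'}$ for $j<j'$ in $V_l$.

*Post-processing.* Let $\hat\eta\in\mathcal C$ be nearest in $\varrho$ to the estimates from $I_2$. Let $\hat\theta$ collect the numbers published for $I_3$. Let $\hat\Sigma$ be the covariance that $\hat\theta$ would have under $P_{\hat\eta}$, with the $t_j$ fixed and without Laplace noise. Run Algorithm 1 with $\sigma^2=4C_1/\nu$ and $m=\lfloor c_1/\sigma^2\rfloor$, where $c_1$ and $C_1$ are fixed in Appendices A.2 and A.5.

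Step 3 is debiased randomized response, as in Tang et al. (2025). They apply it to comparisons between subjects, so one value enters $N-1$ randomized bits. Comparing with a published median lets each block enter only one.

### 2.4 The Extended Method under MAR

Now let $Y_i=X_{i1}$ be a response held by client 1, whose block is always observed. Assume that the pairs $(X_i,O_i)$ are i.i.d. and that, for a known $\varpi>0$,
$$O_i\perp X_i\mid Y_i,\qquad \mathbb P(O_{ik}=O_{il}=1\mid Y_i)\ge\varpi\quad\text{for all }k,l.\tag{2.4}$$
The mechanism is otherwise unknown and need not be continuous. In this setting we put $n=N$, and constants may also depend on $p$, the budgets and $\varpi$.

A *task* is one margin or one pair of variables. Let $o_i$ indicate that the task's variables are observed for subject $i$. Cut $[0,1]$ into $H=\lfloor N/\log^2N\rfloor$ equal strata. For a stratum $h$, put $\lambda_h=H\,\mathbb P(Y\in h)$ and $\pi_h=\mathbb P(o=1\mid Y\in h)$.

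We use the following theorem of Nacu and Peres (2005). Let $f$ be real analytic on a closed subinterval of $(0,1)$, with values in $(0,1)$. Then a coin of bias $f(y)$ can be simulated exactly from coins of unknown bias $y$ in that subinterval, and the number of tosses has an exponential tail. The tail bound is uniform in $y$, by compactness and a comparison of likelihoods at nearby biases.

**Private weights.** Given a group of order $N$ subjects, client 1 proceeds as follows.

1. Form $2B$ auxiliary batches of independent public $\mathrm{Poisson}(H)$ sizes, with $B=\lfloor c\log^2N\rfloor$. For each of the first $B$ batches and each stratum, report whether the stratum is empty. For the other batches, report whether it contains no subject with $o_i=1$. Each bit is sent by randomized response with budget $\epsilon_1/2$.
2. From these public bits, simulate $B'=\lfloor c'B\rfloor$ coins per stratum with bias $c_0/\pi_h$, where $c_0=\varpi/(4L^2)$. Each is the product of coins with biases $\lambda_h/(2L)$ and $\varpi/(2L\lambda_h\pi_h)$. If the bits run out, use zeros.
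3. Take $n_1=\lfloor HB'/(2L)\rfloor$ further subjects. In each stratum, secretly choose a uniformly random matching of maximum size between these subjects and the coins. Unmatched subjects receive zero.
4. Send each subject's coin by debiased randomized response with budget $\epsilon_1/9$, and divide by $c_0$. Call the result $\omega_i$.

**Algorithm 3 (Extended DVCS).** Use three stages. Give each task in each stage its own group of the same size, and compute private weights on it.

For a margin task, the owner publishes the average of $o_i\omega_i\psi(X_{ij})$. For a pair task, each of the two signs is sent by debiased randomized response with one third of its owner's budget. Their product is multiplied by $o_i\omega_i$ and averaged. All averages are over the $n_1$ weighted subjects.

Stage 1 runs the margin tasks and gives the $t_j$. Stage 2 gives $\hat\eta$. It also publishes the empirical second moments of the summands, which give a block-diagonal estimate $\hat\Sigma$ of the covariance of the averages. Stage 3 gives $\hat\theta$. Run Algorithm 1 with $\sigma^2=C/N$ and $m=\lfloor c_1/\sigma^2\rfloor$.

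## 3. THEORETICAL JUSTIFICATION

We state the two main tools first, then the privacy and utility guarantees, and then optimality. Proofs are in the Appendix.

### 3.1 Preliminary Results

**Theorem 1 (From estimates to records).** Fix $\eta,\hat\eta\in\mathcal C$, a symmetric matrix $\hat\Sigma$, and $\delta\ge\delta_n$. Let $\hat\theta=\sum_i\xi_i+\zeta$ have independent summands, and put $\Sigma_i=\operatorname{Cov}\xi_i$ and $\Sigma=\sum_i\Sigma_i$. Suppose that:

(a) $\varrho(\eta,\hat\eta)\lesssim\Delta$;

(b) $\|\xi_i\|\lesssim\sqrt J/n$, $\ \sum_i\|\Sigma_i\|_{\rm op}\lesssim1/n$, and $\|\sum_i\mathbb E\xi_i-\theta(\eta)\|+\mathbb E\|\zeta\|\lesssim\delta/\sqrt n$;

(c) $1/n\le\sigma^2\lesssim1/n$, $\ \Sigma\preceq\sigma^2I/4$, and $\|\hat\Sigma-\Sigma\|_F\lesssim\delta/n$.

Then, for $m=\lfloor c_1/\sigma^2\rfloor$, the output of Algorithm 1 is at total variation distance $\lesssim\delta$ from $P_\eta^{\otimes m}$.

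Thus the variance of the estimator in its worst direction determines how many records it can supply.

For the converse, fix clients $k\ne l$ and take uniform margins. Let $\Omega_\Theta$ equal the identity except for the cross-block $\Theta\in\mathbb R^{p_k\times p_l}$ and its transpose. Let $\mathcal L(\Theta)$ be the likelihood of a transcript, and write $\nabla^2$ for the Laplacian in $\Theta$.

**Theorem 2 (Likelihood of a private transcript).** For every fixed $O$, every private protocol and almost every transcript,
$$\nabla^2\log\mathcal L(\Theta)\ge-1120\,N_{kl}\,(p_k\epsilon_l^2+p_l\epsilon_k^2)\qquad\text{whenever }\|\Theta\|_{\rm op}\le\tfrac12.$$

The inequality holds for each transcript separately. The number of rounds and the reuse of subjects therefore play no role.

### 3.2 Privacy Guarantee and Utility Guarantee

**Theorem 3 (Privacy).** Algorithms 2 and 3 are private. In particular, their transcripts and outputs are $(\sum_k\epsilon_k)$-differentially private for a subject's observed values.

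**Theorem 4 (Utility under MCAR).** For every fixed $O$ with $n\ge3$, Algorithm 2 outputs $\lfloor c\nu\rfloor$ complete records with error at most
$$C\,(p\epsilon_*^{-1}\log n)^C\,n^{-(\beta-1)/(2\beta+2)}.$$

The dimension and the inverse budgets may grow as small powers of $n$. For example, suppose each client holds one variable, has a fixed budget $\epsilon$, and observes each subject independently with probability $1/2$. With $K=\lceil2\log_2N\rceil$ clients, the data contain no complete record with probability at least $1-1/N$. Algorithm 2 still produces order $N\epsilon^2$ complete records, with error tending to zero.

**Theorem 5 (Utility under MAR).** Fix $p$, the budgets and $\varpi$. Uniformly over the mechanisms satisfying (2.4), Algorithm 3 outputs $\lfloor cN\rfloor$ complete records with error at most $CN^{-c'}$. The positive constants may depend on the fixed quantities.

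### 3.3 Optimality

**Theorem 6 (Limit on the yield).** For every fixed $O$, a private protocol with error at most $1/4$ outputs at most $C\max(\nu,1)$ records.

Theorems 4 and 6 give the main result.

**Corollary 1 (Optimal yield).** There are constants $c,C,C'>0$, depending only on $(\beta,L,\kappa)$, such that for every fixed $O$ with $n\ge(p/\epsilon_*)^{C'}$,
$$c\,\nu\le m^*\le C\,\nu .$$

For each pair, only the smaller of $p_k/\epsilon_k^2$ and $p_l/\epsilon_l^2$ matters. By comparison, their sum governs noninteractive covariance estimation (Zare Moayedi et al., 2026b). Since (2.4) includes complete observation, Theorem 6 also shows that the order $N$ in Theorem 5 is optimal.

**Theorem 7 (Sampling from a fitted law).** Suppose a procedure computes a possibly random distribution from $N$ records and outputs $m$ independent draws from it. If its error is at most $1/4$, then $m\le CN^{4\beta/(4\beta+1)}$. This holds even with complete data and no privacy constraint.

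Theorem 7 covers the VCDS algorithm of Tang et al. (2025), and any trained generator run on independent seeds. For fixed dimension and budgets, with overlaps of order $N$, dependence among the outputs gives a polynomial gain. This addresses the question of Cheu and Nayak (2024) in the present model.

## 4. APPLICATION TO GLM ESTIMATION WITH VARIABLE SELECTION

Total variation cannot increase under post-processing, which gives the following consequence.

**Corollary 2.** In the setting of Theorem 4 or 5, let $m$ be the output size and $\alpha$ the error bound. For every randomized analysis, its law on the synthetic records is within $\alpha$ in total variation of its law on $m$ independent complete records from $P_\eta$.

The analysis may consist of any number of steps, each chosen after seeing the earlier results. Suppose, for instance, that a penalized generalized linear model (GLM) fit recovers the support of its population target with probability $1-\gamma$ on $m$ real records. It then does so with probability at least $1-\gamma-\alpha$ on the release. The coverage of its usual confidence intervals changes by at most $\alpha$. When $\alpha\to0$, every limit law for real data carries over with the same centering and covariance. The response, link and penalty may all be chosen after the release.

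## 5. CONCLUSION

Under the assumptions of Corollary 1, private and incomplete vertical data are worth order $\nu$ real complete records, for all analyses at once. Pairwise overlaps suffice, and two rounds attain the optimal order.

The results require continuous margins with $\beta>1$, public missingness patterns, and overlaps that are polynomially large in the dimension. The converse concerns pure privacy of a public transcript, so it does not apply to cryptographic protocols. The MAR result covers dependence on one fully observed variable and is sharp only in $N$. General MAR mechanisms and discrete margins are not treated.

## APPENDIX: PROOFS

Total variation is at most one. When proving a bound $\lesssim\delta$, we may therefore assume that any quantity known to be $\lesssim\delta$ is below a fixed small constant. We do so throughout, in particular for quantities that are $\lesssim\Delta$.

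### A.1 Three lemmas

The first lemma is the spectral gap of the Gaussian Gibbs sampler (see Amit, 1996).

**Lemma 1.** Let $Z\sim\mathcal N(0,\Omega)$, where $\Omega$ has eigenvalues in $[\kappa,1/\kappa]$. For square-integrable $h$,
$$\operatorname{Var}h(Z)\le\kappa^{-2}\sum_j\mathbb E\operatorname{Var}(h(Z)\mid Z_{-j}).$$

*Proof.* Work with the standard Gaussian $\Omega^{-1/2}Z$, and let $\Pi_j$ project onto $\Omega^{-1/2}e_j$. On Hermite polynomials of degree $r\ge1$, identified with symmetric tensors, conditioning on $Z_{-j}$ acts as $(I-\Pi_j)^{\otimes r}$. This is dominated by $(I-\Pi_j)\otimes I^{\otimes(r-1)}$. Finally,
$$\sum_j\Pi_j=\Omega^{-1/2}\{\operatorname{diag}(\Omega^{-1})\}^{-1}\Omega^{-1/2}\succeq\kappa^2I.\qquad\square$$

The second is a smoothed central limit theorem. Zhai (2018) proves a comparable Wasserstein bound for summands with equal covariances.

**Lemma 2.** Let $\xi_i$ be independent centered vectors with covariances $\Sigma_i$ and $\|\xi_i\|\le b\le1/2$. Let $G$ be an independent standard Gaussian vector. Then
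$$\mathrm{TV}\Big(\sum_i\xi_i+G,\ \mathcal N\big(0,I+\textstyle\sum_i\Sigma_i\big)\Big)\le Cb\sum_i\|\Sigma_i\|_F.$$

*Proof.* Replace the summands one at a time by Gaussians $\gamma_i$ with the same covariances. It suffices to bound $\mathrm{TV}(\xi_i+G,\gamma_i+G)$.

The density of $\xi_i+G$ relative to the law of $G$ is $\mathbb E\exp(\langle\xi_i,z\rangle-\|\xi_i\|^2/2)$. Its Hermite component of degree $r$ is determined by $\mathbb E\xi_i^{\otimes r}$. That component has squared $L^2$ norm $\mathbb E\langle\xi_i,\xi_i'\rangle^r/r!$, where $\xi_i'$ is an independent copy. The components of degree at most two agree for $\xi_i$ and $\gamma_i$.

For $r\ge3$, we have $\mathbb E\langle\xi_i,\xi_i'\rangle^r\le b^{2r-4}\|\Sigma_i\|_F^2$. For $\gamma_i$, the squared norms with $r\ge3$ sum to
$$\det(I-\Sigma_i^2)^{-1/2}-1-\tfrac12\|\Sigma_i\|_F^2\le C\|\Sigma_i\|_F^4\le Cb^2\|\Sigma_i\|_F^2,$$
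because $\|\Sigma_i\|_F\le b^2$. The two relative densities thus differ by at most $Cb\|\Sigma_i\|_F$ in $L^2$, and hence in $L^1$. $\square$

**Lemma 3.** Let $\hat\eta\in\mathcal C$, $s=s_{\hat\eta}$ and $\hat z_j=\Phi^{-1}(\hat F_j(x_j))$.

(i) We have $\mathbb E_{\hat\eta}ss^\top\preceq C_2I$ and $\|s(x)\|\lesssim\sqrt J(1+\|\hat z\|^2)$.

(ii) Let $\eta\in\mathcal C$ satisfy $\varrho(\eta,\hat\eta)\lesssim\Delta$, and put $v=\theta(\eta)-\theta(\hat\eta)$. The complement of $\mathcal G=\{\max_j|\hat z_j|\le1+3\sqrt{\log n}\}$ has probability $\lesssim n^{-4}$ under both laws. On $\mathcal G$,
$$|s^\top v|\lesssim\Delta,\qquad |d_\eta/d_{\hat\eta}-1-s^\top v|\lesssim\Delta^2+J^{-\beta}.$$

*Proof.* Consider (2.3) at any point of $\mathcal C$. Since $g_j$ has integral zero,
$$\Big|\int_0^{x_j}g_j\Big|\le L\|g_j\|_\infty\min\{F_j(x_j),1-F_j(x_j)\}\le2L\|g_j\|_\infty\phi(z_j).$$
Hence $|u_j|\le2L\|g_j\|_\infty$, and the absolute value of (2.3) is
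$$\lesssim\Big(\max_{j,j'}|A_{jj'}|+\max_j\|g_j\|_\infty\Big)(1+\|z\|^2).\tag{A.1}$$
A unit vector $v$ gives $\|g_j\|_\infty\le C\sqrt J$. This proves the second claim in (i).

The first term of (2.3) has second moment $\frac12\operatorname{tr}\{(\Omega^{-1}A)^2\}\le C\|v\|^2$. Regard $u_j$ as a function of $z_j$. Then $u_j'=g_j/f_j+z_ju_j$, so the other terms sum to $\sum_ju_j'-u^\top\Omega^{-1}z$. Gaussian integration by parts gives
$$\mathbb E\Big(\sum_ju_j'-u^\top\Omega^{-1}Z\Big)^2=\mathbb E\,u^\top\Omega^{-1}u+\sum_j\mathbb E(u_j')^2.$$
In one dimension, the same identity reads $\int g_j^2/f_j=\mathbb Eu_j^2+\mathbb E(u_j')^2$. The display is therefore at most $\kappa^{-1}\sum_j\int g_j^2/f_j\le L\kappa^{-1}\|v\|^2$. This proves (i).

For (ii), follow the segment from $\hat\eta$ to $\eta$, which stays in $\mathcal C$. Along it, $\dot z_j=u_j$ and $\ddot z_j=z_ju_j^2$, with $|u_j|\lesssim\Delta$. So $z_j$ moves by at most one, and the bounds on $\mathcal G^c$ follow from Gaussian tails.

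On $\mathcal G$, the first derivative of (2.2) along the segment is $\lesssim\Delta$ and the second is $\lesssim\Delta^2$, in absolute value. The direction $\eta-\hat\eta$ differs from the direction attached to $v$ by $\lesssim\Delta^2$ in each matrix entry, and by at most $CJ^{-\beta}$ uniformly in each margin. Apply (A.1) to this difference, use Taylor's formula, and exponentiate. Note that $J^{-\beta}\le\Delta$. $\square$

### A.2 Proof of Theorem 1

*Step 1: the estimate becomes Gaussian.* By (c), $\hat\Sigma\preceq\sigma^2I/2$. The noise added to $\hat\theta$ therefore contains an independent $\mathcal N(0,\sigma^2I/2)$ component. After rescaling, Lemma 2 replaces $\sum_i\xi_i$ by a Gaussian with the same mean and covariance, at cost
$$\lesssim\sigma^{-3}\cdot\frac{\sqrt J}n\cdot\frac{\sqrt D}n\lesssim\frac J{\sqrt n}.$$
The Gaussian part now has covariance $\sigma^2I+\Sigma-\hat\Sigma\succeq\sigma^2I/2$. Removing the bias and $\zeta$ costs $\lesssim\delta/(\sigma\sqrt n)\le\delta$. By Pinsker's inequality, changing the covariance to $\sigma^2I$ costs at most $C\|\Sigma-\hat\Sigma\|_F/\sigma^2\lesssim\delta$. We may thus assume that $\tilde\theta\sim\mathcal N(\theta(\eta),\sigma^2I)$.

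*Step 2: the decisions become independent.* Take $c_1=\min\{1,1/(4\pi C_2)\}$, so that $m\le n$. We may assume $m\ge1$. Lemma 3(i) gives $\sigma^2\mathbb EU^\top U\preceq I/\pi$ and
$$\sigma^2\,\mathbb E\|U^\top U-\mathbb EU^\top U\|_F\le\sigma^2(4m\,\mathbb E\|s\|^4)^{1/2}\lesssim J/\sqrt n.$$
Hence $\sigma^2UU^\top\preceq(2/\pi)I$ except with probability $\lesssim\delta$. Given proposals with this property, $T\sim\mathcal N(Uv,(2/\pi)I)$, where $v=\theta(\eta)-\theta(\hat\eta)$.

At a further cost $\lesssim\delta$, we may therefore assume that each proposal $x$ is accepted independently with probability $\Phi(\sqrt{\pi/2}\,s(x)^\top v)$.

*Step 3: the accepted records have the right law.* They are i.i.d., with density proportional to
$$d_0=2\,d_{\hat\eta}\,\Phi\big(\sqrt{\pi/2}\,s^\top v\big).$$
We have $2\Phi(\sqrt{\pi/2}\,y)=1+y+O(y^2)$. By Lemma 3(ii), on $\mathcal G$ the ratios $d_0/d_{\hat\eta}$ and $d_\eta/d_{\hat\eta}$ are close to one and differ by $\lesssim\Delta^2+J^{-\beta}$. Outside $\mathcal G$, both $d_0$ and $d_\eta$ have mass $\lesssim n^{-4}$. Thus
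$$\|\sqrt{d_0}-\sqrt{d_\eta}\|_2\lesssim J/n+J^{-\beta}\lesssim\delta_n/\sqrt n.$$
Normalizing $d_0$ at most doubles this distance. Squared Hellinger distance is subadditive over products and $m\le n$, so the $m$-fold products are at total variation distance $\lesssim\delta_n$.

Finally, the acceptance probability is $\frac12\int d_0\ge1/3$. Fewer than $m$ of the $4m$ proposals are accepted with probability at most $e^{-cm}\le C\sigma^2\lesssim1/n$. $\square$

### A.3 Proof of Theorem 2

Write $a=p_k$, $b=p_l$ and $M=N_{kl}$.

*Step 1: product form.* As in McGregor et al. (2010), the density of a transcript is a product of one factor for each client. By privacy and Fubini's theorem, for almost every transcript, client $k$'s factor changes by a ratio of at most $e^{\epsilon_k}$ when one of its records is replaced, outside a Lebesgue null set. In particular, each factor is essentially bounded above and away from zero. This justifies the differentiations below.

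Integrate out the other clients and the subjects not observed by both $k$ and $l$. These data are independent of the rest, and their law does not involve $\Theta$. On the latent scale we obtain
$$\mathcal L(\Theta)=\mathbb E_\Theta\,g(x_1,\dots,x_M)\,g'(y_1,\dots,y_M),\qquad x_i\in\mathbb R^a,\ y_i\in\mathbb R^b,$$
where $g$ and $g'$ satisfy the ratio bounds for $\epsilon_k$ and $\epsilon_l$.

*Step 2: the Laplacian at zero.* In this step and the next, moments of $x$ refer to the standard Gaussian law tilted by $g$. Define the positive semidefinite $M\times M$ matrices
$$G_{ii'}=\langle\mathbb Ex_i,\mathbb Ex_{i'}\rangle,\qquad \Gamma_{ii'}=\sum_{r=1}^a\operatorname{Cov}(x_{ir},x_{i'r}),$$
and put $W=\Gamma-aI$. Define $G'$ and $W'$ from $y$ and $g'$ in the same way.

Differentiation in $\Theta_{rt}$ acts on the Gaussian density as $\sum_i\partial_{x_{ir}}\partial_{y_{it}}$. At $\Theta=0$, this gives
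$$\|\nabla\mathcal L\|^2/\mathcal L^2=\langle G,G'\rangle,\qquad \nabla^2\mathcal L/\mathcal L=\langle G+W,G'+W'\rangle.\tag{A.2}$$

*Step 3: decomposing $W$.* Let $\lambda=e^{\epsilon_k}-1\le2\epsilon_k$. Given $x_{-i}$, the density of $x_i$ relative to the standard Gaussian is within $\lambda$ of one. Put
$$\alpha_i=\mathbb E(x_i\mid x_{-i}),\qquad \gamma_i=\mathbb E\operatorname{tr}\operatorname{Cov}(x_i\mid x_{-i})-a.$$
Then $\|\alpha_i\|\le\lambda$ and $|\gamma_i|\le\lambda\sqrt{2a}+\lambda^2\le4\lambda\sqrt a$. For $t\in\mathbb R^M$, conditioning on $x_{-i}$ gives
$$(Wt)_i=\sum_r\operatorname{Cov}\Big(\alpha_{ir},\sum_{i'}t_{i'}x_{i'r}\Big)+\gamma_it_i.$$
The first term is at most $\lambda(t^\top\Gamma t)^{1/2}$ in absolute value. Hence
$$(Wt)_i^2\le17\lambda^2\,t^\top(W+2aI)t.$$
Maximizing over $t$ shows that the positive semidefinite matrix $Q=W(W+2aI)^{-1}W$ has diagonal entries at most $68\epsilon_k^2$.

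Put $R=W-Q=2aW(W+2aI)^{-1}$. Since $W\succeq-aI$, we have $\|R\|_{\rm op}\le2a$ and $R^2\preceq4aQ$. Also $\operatorname{tr}(G+Q)\le72M\epsilon_k^2$. Decompose $W'=Q'+R'$ likewise.

Inner products of positive semidefinite matrices are nonnegative, so $\langle G+Q,G'+Q'\rangle\ge\langle G,G'\rangle$. By (A.2),
$$\nabla^2\log\mathcal L(0)\ge-2a\operatorname{tr}(G'+Q')-2b\operatorname{tr}(G+Q)-4(ab\operatorname{tr}Q\operatorname{tr}Q')^{1/2}\ge-\tau,$$
where $\tau=280M(a\epsilon_l^2+b\epsilon_k^2)$.

*Step 4: other values of $\Theta$.* We shift the correlation by conditioning on a Gaussian component, in the spirit of Hadar et al. (2019). Fix $\Theta_0$ with $\|\Theta_0\|_{\rm op}\le1/2$. For $\Theta$ near $\Theta_0$, the latent data have the law of $(Z'+Z'')/\sqrt2$. Here $Z'$ and $Z''$ are independent, with cross-blocks $2(\Theta-\Theta_0)$ and $2\Theta_0$.

Conditioning on $Z''$ gives $\mathcal L(\Theta)=\mathbb E\,\mathcal L_{Z''}(2(\Theta-\Theta_0))$, and each $\mathcal L_{Z''}$ has the form in Step 1. By Step 3 and the Cauchy–Schwarz inequality,
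$$\nabla^2\mathcal L(\Theta_0)\ge4\,\mathbb E\Big\{\frac{\|\nabla\mathcal L_{Z''}(0)\|^2}{\mathcal L_{Z''}(0)}-\tau\mathcal L_{Z''}(0)\Big\}\ge\frac{\|\nabla\mathcal L(\Theta_0)\|^2}{\mathcal L(\Theta_0)}-4\tau\mathcal L(\Theta_0).$$
Dividing by $\mathcal L(\Theta_0)$ completes the proof. $\square$

### A.4 Proof of Theorem 3

The thresholds $t_j$ are functions of earlier public messages. Given the earlier messages, a subject's block at client $k$ enters at most three releases in Algorithm 2. Each is $(\epsilon_k/3)$-private, so composition applies.

In Algorithm 3, changing an auxiliary subject alters at most two bits, each protected with budget $\epsilon_1/2$.

Now fix the public coins and add one weighted subject to a stratum. The matchings before and after can be coupled so that at most one other subject is affected. If a coin is free, give the new subject a uniformly chosen free coin. Otherwise, if $r$ subjects were present, let it take a uniformly chosen coin from its holder with probability $B'/(r+1)$.

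Moving a subject between strata therefore changes at most three assigned coins. So the weights are $(\epsilon_1/3)$-private. Each block enters at most two further releases, each with budget $\epsilon_k/3$.

The subject-level statement follows by changing the blocks one at a time. $\square$

### A.5 Proof of Theorem 4

*Pilots.* Bernstein's inequality and the Laplace tail show that every published marginal coefficient has error $\lesssim n^{-1/2}$, except with probability $\lesssim1/n$. The corresponding densities then have uniform error $\lesssim\Delta+J^{-\beta}\lesssim\Delta$. In particular, $|\Phi^{-1}(F_j(t_j))|\lesssim\Delta$.

The function $(y,y')\mapsto\mathbb E\operatorname{sign}(Z_j-y)\operatorname{sign}(Z_{j'}-y')$ equals $q_{jj'}$ at the origin. It is even, so its gradient vanishes there. Its second derivatives are bounded because $|\Omega_{jj'}|\le1-\kappa$. Given the thresholds, it follows that
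$$|\mathbb ES_{ij}S_{ij'}-q_{jj'}|\lesssim\Delta^2.\tag{A.3}$$

Also $\mathbb E(W_i^k\mid X_i)=S_i^k$. Hoeffding's inequality on $I_2$ now gives condition (a) of Theorem 1, except with probability $\lesssim1/n$. Condition on thresholds and a pilot with these properties. They are independent of the data in $I_3$.

*The variance bound.* For $i\in I_3$, let $w_{ikl}=O_{ik}O_{il}/\sum_{i'\in I_3}O_{i'k}O_{i'l}$. Then $\sum_iw_{ikl}^2\le4/N_{kl}$. We have $\hat\theta=\sum_i\xi_i+\zeta$, where $\zeta$ is the Laplace noise and
$$v^\top\xi_i=\sum_{k<l}w_{ikl}(W_i^k)^\top v^{kl}S_i^l+\sum_kw_{ikk}\Big\{\sum_{j<j'\text{ in }V_k}v_{jj'}S_{ij}S_{ij'}+\sum_{j\in V_k}v_j^\top\psi(X_{ij})\Big\}.$$
Here $v^{kl}$ is the matrix of coordinates of $v$ indexed by $V_k\times V_l$. Let $v^{kk}$ collect the coordinates belonging to client $k$ alone.

Let $S_i$ be the full sign vector. Lemma 1 gives $\operatorname{Cov}S_i\preceq\kappa^{-2}I$, and $\|\mathbb ES_i\|\lesssim\Delta$. Thus $\mathbb ES_iS_i^\top\preceq CI$.

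Given $X_i$, the $W_i^k$ are independent across clients, with second moment matrices at most $C(p_k/\epsilon_k^2)I$. Therefore
$$\mathbb E\operatorname{Var}(v^\top\xi_i\mid X_i)\le C\sum_k\frac{p_k}{\epsilon_k^2}\,\mathbb E\Big\|\sum_{l>k}w_{ikl}v^{kl}S_i^l\Big\|^2\le C\sum_{k<l}\frac{p_k}{\epsilon_k^2}w_{ikl}^2\|v^{kl}\|_F^2.$$

The conditional mean has the form $\sum_{j<j'}b_{jj'}S_{ij}S_{ij'}+\sum_jh_j(X_{ij})$. Extend $b$ symmetrically. By Lemma 1, its variance is at most
$$2\kappa^{-2}\sum_j\Big\{\mathbb E\Big(\sum_{j'\ne j}b_{jj'}S_{ij'}\Big)^2+\mathbb Eh_j^2\Big\}\le C\sum_{k\le l}w_{ikl}^2\|v^{kl}\|_F^2,$$
where we used $\mathbb E\{v_j^\top\psi(X_{ij})\}^2\le L\|v_j\|^2$.

Sum over $i$. By the ordering of the clients, $N_{kl}\epsilon_k^2/p_k\ge\nu$ for $k<l$. Also $N_{kl}\ge\nu$ for all $k\le l$. Hence $\Sigma\preceq(C_1/\nu)I$ for a constant $C_1\ge1$. This gives the first two parts of (c).

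*The remaining conditions.* Let $w_i=\sum_{k\le l}w_{ikl}$. Then $w_i\lesssim1/n$ and $\sum_iw_i\lesssim1$. We have $\|\xi_i\|\lesssim w_i\sqrt J$. For unit $v$, we also have $\mathbb E(v^\top\xi_i)^2\lesssim w_i^2$ under every law in $\mathcal C$.

The marginal coordinates are unbiased, so the bias is $\lesssim J/n$ by (A.3). The Laplace scales are $\lesssim\sqrt J/n$, so $\mathbb E\|\zeta\|\lesssim J/n$. This proves (b) with $\delta=\delta_n$.

By Lemma 3(ii), $|d_\eta/d_{\hat\eta}-1|\lesssim\Delta$ outside a set of probability $\lesssim n^{-4}$ under both laws. For unit $v$, the first moments of $v^\top\xi_i$ under the two laws therefore differ by $\lesssim w_i\Delta$. The second moments differ by $\lesssim w_i^2\Delta$. Hence
$$\|\hat\Sigma-\Sigma\|_F\le\sqrt D\,\|\hat\Sigma-\Sigma\|_{\rm op}\lesssim\sqrt J\,\Delta/n\lesssim\delta_n/n.$$
Theorem 1 now applies. $\square$

### A.6 Proof of Theorem 5

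*The weights.* By Poisson splitting, the auxiliary bits are independent. Their biases are $r+(1-2r)e^{-\lambda}$, where $r$ is the flip probability. Here $\lambda$ is either $\lambda_h\in[1/L,L]$ or $\lambda_h\pi_h\in[\varpi/L,L]$. The two required biases are analytic functions of these, with values in $(0,1/2]$, so the Nacu–Peres theorem applies.

Choose the constants in $B$ and $B'$ small. Chernoff bounds then show that, except with probability $CNe^{-c\log^2N}$, the group has enough subjects, the bits do not run out, and every weighted subject is matched. Up to this total variation error, the triples $(X_i,o_i,\omega_i)$ in a task are i.i.d., with $|\omega_i|\le C$ and
$$\mathbb E(\omega_i\mid X_i,o_i)=1/\pi_{h(Y_i)},$$
where $h(y)$ is the stratum of $y$. We work in this i.i.d. model. Note that $n_1$ is of order $N$.

*The bias.* By (2.4), for any integrable function $a$,
$$\mathbb E\,o\,\omega\,a(X)-\mathbb Ea(X)=\mathbb E\,g(Y)a(X),\qquad g(y)=\frac{\mathbb P(o=1\mid Y=y)}{\pi_{h(y)}}-1.$$
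The function $g$ is bounded and has mean zero on each stratum. For the margin of $Y$ itself, $g=0$.

For a pair task containing $Y$, the conditional mean of the sign product given $Y$ is a step function times a monotone function. Its total variation is at most 4, so the additional bias is at most $C/H$.

In the other tasks, $a$ depends only on $Z_{-1}$, and we bound $\|\mathbb E(g\mid Z_{-1})\|_2$. Regard $g$ as a function of $Z_1$, and put
$$u(z)=\frac1{\phi(z)}\int_{-\infty}^zg\phi.$$
The integral vanishes at the ends of every stratum, so $|u|\phi\le C\min(1/H,\phi)$. Thus $u$ is bounded and $\mathbb E|u|\lesssim1/N$.

Let $g_r$ and $u_r$ be the orthonormal Hermite coefficients. Then $g_0=0$, and integration by parts gives $g_r=-\sqrt r\,u_{r-1}$. The squared multiple correlation of $Z_1$ with $Z_{-1}$ is at most $1-\kappa$. Therefore
$$\|\mathbb E(g\mid Z_{-1})\|_2^2\le\sum_{r\ge1}r(1-\kappa)^ru_{r-1}^2\le C\sum_{r\ge0}(1-\kappa/2)^ru_r^2\le C\|u\|_{2-\kappa/2}^2.$$
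The last step is the hypercontractive inequality of Nelson (1973), namely $\sum_rt^ru_r^2\le\|u\|_{1+t}^2$ for $t\in[0,1]$.

It follows that $\|\mathbb E(g\mid Z_{-1})\|_2\lesssim N^{-1/(2-\kappa/2)}$. Since $\mathbb E\{v_j^\top\psi(X_j)\}^2\le L\|v_j\|^2$, the same order bounds the Euclidean bias of a whole vector of marginal coefficients. Together with (A.3), the total bias is at most $CN^{-1/2-c}$ whenever the thresholds are accurate.

*Conditions of Theorem 1.* The weighting bias is smaller than the sampling error. The thresholds and the pilot are therefore accurate by the argument in A.5, which gives (a).

Before averaging, each summand has norm at most $C\sqrt J$ and second moment matrix at most $CI$. The tasks use disjoint groups. This gives the first two bounds in (b), and $\Sigma\preceq(C/N)I$. As before, $\mathbb E\|\zeta\|\le CJ/N$.

An empirical second moment matrix has expected Frobenius error at most $CJ/\sqrt N$. It has $O(J)$ entries that can be nonzero, and its sensitivity is $O(J/N)$. Its Laplace noise thus contributes $O(J^{3/2}/N)$. Centering by the estimated mean contributes $O(\Delta)$. Given the thresholds, it follows that $N\,\mathbb E\|\hat\Sigma-\Sigma\|_F\le C\delta_n$.

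By Markov's inequality, $\|\hat\Sigma-\Sigma\|_F\le\delta_n^{1/2}/N$ except with probability $C\delta_n^{1/2}$. Theorem 1 now applies with $\delta=N^{-c}$ for a small $c>0$. $\square$

### A.7 Proof of Theorem 6

Let $(k,l)$ attain the minimum in (2.1), and put $r=6/\sqrt m$. We may assume $r\le\min(1-\kappa,1/4)$, since otherwise $m\le C$. Every $\Omega_\Theta$ with $\|\Theta\|_F\le r$ is then admissible.

By Theorem 2, the function
$$\log\mathcal L(\Theta)+1120\,\nu\|\Theta\|_F^2$$
is subharmonic on a neighborhood of this ball. So the average of $\log\{\mathcal L(0)/\mathcal L(\Theta)\}$ over the sphere $\|\Theta\|_F=r$ is at most $1120\nu r^2$. Integrate over transcripts under $\Theta=0$. For some $\Theta$ on the sphere, the Kullback–Leibler divergence between the two transcript laws is at most $1120\nu r^2$.

Write the eigenvalues of $\Omega_\Theta$ as $1+\mu_j$, so that $\sum_j\mu_j^2=2r^2$. The Hellinger affinity of the two one-record laws is
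$$\prod_j\{1-\mu_j^2/(2+\mu_j)^2\}^{1/4}\le e^{-r^2/18}.$$
Their $m$-fold products are thus at total variation distance at least $1-e^{-2}>0.86$.

Each output law is within $1/4$ of its target. Hence the transcript laws are at distance at least $0.36$. Pinsker's inequality gives $1120\nu r^2\ge1/4$, that is, $m\le C\nu$. $\square$

### A.8 Proof of Theorem 7

We may assume that $m=2h$ is even and large. Take $\Omega=I$, with all margins uniform except the first. Divide $[0,1]$ into $R$ equal cells. For $\omega\in\{\pm1\}^R$, perturb the uniform density on cell $r$ by $\omega_r$ times a fixed smooth bump, rescaled to height $cR^{-\beta}$. The bump is odd about the cell's midpoint and nonnegative on its left half. For small $c$, all these laws lie in $\mathcal C$.

Let $\chi(x)$ equal $e_r$ on the left half of cell $r$ and $-e_r$ on the right half. Then $\mathbb E\chi=a\omega/R$, with $a=c'R^{-\beta}$. Fix a large constant $A$, and choose the largest $R$ with $a\ge A/\sqrt m$. Thus $R\asymp m^{1/(2\beta)}$.

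Let $Q$ be the fitted law of the first variable, and put $t=\mathbb E_Q\chi$. Call $Q$ *good* if
$$\omega^\top t\ge a/2,\qquad \text{every cell has mass at most }4/R,\qquad y:=h\sqrt R\,\|t\|^2\le2A.$$
Let $T$ and $T'$ be the sums of $\chi$ over the two halves of the output. Let $\mathcal E$ be the event that
$$\omega^\top(T+T')\ge3ma/4,\qquad\text{every cell has at most }2m/R\text{ records},\qquad T^\top T'\le Ah/\sqrt R.$$

Given $Q$, the first statistic has mean $m\omega^\top t$ and variance at most $m$. If all cell masses are at most $4/R$, then $\operatorname{Cov}T\preceq(4h/R)I$. In that case $\sqrt R\,T^\top T'/h$ has mean $y$ and variance at most $16+8y$. For the true law, all cell masses equal $1/R$, and $y=ha^2/\sqrt R\to0$.

Apply Chebyshev's inequality to these two statistics and Chernoff's bound to the cell counts. For large $A$ and $m$, the event $\mathcal E$ has probability at least $0.9$ under real sampling. It has probability at most $0.1$ given any $Q$ that is not good. An error of at most $1/4$ therefore forces $Q$ to be good with probability at least $1/2$.

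Now let $\omega$ be uniformly distributed. A good $Q$ has $t\ne0$ and $\omega^\top t\ge cR^{1/4}\|t\|$. If $t$ were independent of $\omega$, Hoeffding's inequality would bound the probability of this event by $e^{-c\sqrt R}$. By data processing, the mutual information satisfies
$$c\sqrt R-\log2\le I(\omega;t)\le I(\omega;X_1,\dots,X_N)\le CNa^2\le CN/m.$$
Hence $m^{1+1/(4\beta)}\le CN$. $\square$
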